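# Incentivized Exploration via Unfiltered Posterior Sampling, without a Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized exploration, a principal learns from the choices of short-lived agents whom she can influence only through messages. Posterior sampling is known to solve this problem once enough initial data has been obtained by other means. We prove that no initial data is needed if each agent is shown the entire sampled model and left to best-respond. The result covers linear bandits with finitely many private types, correlated priors, and beliefs unknown to the principal, provided that all priors have densities within a constant factor of one log-concave density. Average welfare converges, with cumulative error $\tilde O(\sqrt T)$ when the reward variance is bounded below. For a common independent or Gaussian prior, no messaging policy can guarantee a better limit. For $K$-armed bandits with densities bounded above and below on a cube, the limit is the first best. The exponent $1/2$ is tight for this policy.

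## 1. Introduction

A principal faces a stream of agents, each of whom chooses one action, receives a reward, and leaves. The principal sees all the outcomes and wants high total welfare, so she needs poorly understood actions to be tried. No agent gains from trying them for the sake of his successors. *Incentivized exploration* asks how the principal can bring about the necessary experiments just by controlling what each agent is told.

Kalvit, Slivkins and Gur (2024), building on Sellke and Slivkins (2023), propose posterior sampling as a general-purpose answer. Their principal draws a model from her posterior, passes it through a filter, and sends the result as a recommendation. Their guarantee rests on three conditions.

- **A warm start.** Data about every direction of the model space must be in hand before the policy begins. It must be bought, or collected by a separate algorithm.
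- **A filter that secures compliance.** With private types, a suitable filter exists only for favorable geometries. Otherwise agents are assumed to accept slightly suboptimal advice.
- **A common prior.** The principal must know and share the agents' beliefs.

The first condition is the most serious, because getting an unpromising action tried at all is the original difficulty. This paper removes all three.

**Main contributions.** We study *unfiltered posterior sampling*: from round 1, show each agent one draw from the current posterior. The policy has no tuning parameters and recommends nothing. The agents are exactly Bayesian and do not take the draw at face value. An agent who believes that an action is untested will disregard its sampled value.

We prove that these agents explore nevertheless (Theorem 1). Each type comes to choose the best action from some fixed set, and these sets satisfy a stability condition that limits which actions can be left out. This has two main consequences.

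1. If there is a common prior that is independent across arms, or Gaussian with any covariance, the policy is within $\tilde O(\sqrt T)$ of the welfare that *any* messaging policy can guarantee. The competing policy may be tailored to the prior and may observe the private types (Corollary 2).
2. In $K$-armed bandits on a cube, the principal can simply use the uniform prior. Regret is then $\tilde O(\sqrt T)$ for agents with private action sets and private, correlated beliefs, as long as their densities are bounded above and below (Corollary 1).

These rates hold for Gaussian rewards, and for Bernoulli rewards with means bounded away from $0$ and $1$. For unrestricted Bernoulli means we obtain $\tilde O(T^{2/3})$.

To see why exploration spreads, suppose arm 2 gets explored when the mean of arm 1 is below a threshold, and not when it is above. With $t$ observations, that mean cannot be located to better than $t^{-1/2}$. So with probability of order $t^{-1/2}$, the truth is above the threshold, the sample is below it, and the agent picks arm 2 while it is still untested. These probabilities have an infinite sum, but an arm can be tried for the first time only once. Hence the threshold cannot stay in place.

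The proof makes this precise in any dimension without tracking the dynamics. The Cramér–Rao inequality bounds the gradient of an agent's value function, and isoperimetry then excludes jumps in its limit. A local argument shows that the limit is convex. Convexity means that an action used by a type anywhere is used wherever it beats the other actions that this type uses.

**Additional results.** We give an instance on which revealing less (the sample's best arm) and revealing more (the whole history) both have linear regret, while revealing the sample succeeds. We also show that the exponent $1/2$ cannot be improved for this policy (Theorem 2), and that a gap in the support of the prior can stop exploration (Theorem 3).

**Scope.** Our constants depend on the instance and are not explicit. Kalvit et al. have explicit constants, and they allow infinite type sets, arbitrary type sequences, general sub-Gaussian noise and priors with atoms. We do not cover these cases.

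**Organization of the paper.** §2 sets up the model. §3 states the general guarantee and its corollaries, and §4 states the lower bounds. The proofs are in the appendices.

### 1.1 Related work

The problem originates with Kremer et al. (2014) and Che and Hörner (2018). For two deterministic arms, the optimal policy of Kremer et al. moves a threshold by design, much as ours does on its own. Mansour et al. (2020) obtain $\tilde O(\sqrt T)$ regret for stochastic rewards, with purpose-built algorithms and prior-dependent constants. Three later lines of work are closest to ours.

- *Posterior sampling.* Sellke and Slivkins (2023) show that the algorithm of Thompson (1933) is incentive-compatible for independent arms after a warm start, or immediately if all prior means coincide. Hu et al. (2022), Sellke (2023) and Kalvit et al. (2024) extend the warm-start result. For homogeneous agents with a known prior, Sellke and Slivkins (2023) and Schiffer and Sellke (2025) design separate algorithms that collect the initial data, with explicit bounds.
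- *Private types and beliefs.* Immorlica et al. (2019) treat private types, and Chakarov et al. (2026) treat private information and uncertain priors, both with deterministic rewards. Ramalingam et al. (2026) allow unknown beliefs and obtain approximate equilibria when agents are unsure of their arrival times.
- *Disclosure without recommendations.* Full disclosure can fail (Banihashem et al. 2023), though it works with sufficiently diverse types (Bastani et al. 2021). Immorlica et al. (2020) achieve optimal regret rates by showing designed subhistories to frequentist agents. Koh and Li (2026) show that slowing down social learning can make it more balanced across actions.

We know of no earlier cold-start guarantee, for any policy, that combines noisy rewards, private action sets, correlated private beliefs and exact rationality.

Several proof ideas are borrowed. Exchanging the sample with the true model is standard (Russo and Van Roy 2014), and Lemma 2 adapts the Bayesian Chernoff bound of Sellke and Slivkins (2023). Lemma 3 follows the idea of Modica and Mortola (1977) for bounding phase boundaries by an energy. The passage from local to global convexity parallels Carroll (2012) and Archer and Kleinberg (2014).

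## 2. Model: Incentivized Exploration

**Game protocol.** The model set $\mathcal U\subseteq\mathbb R^d$ is open and convex. There is a finite set of arms $\mathcal K\subset\mathbb R^d$, each identified with its feature vector. There is a finite set of types $\mathcal X$, with probabilities $p_x>0$. Type $x$ has a nonempty set $\mathcal K_x\subseteq\mathcal K$ of available arms, a bonus $c_x(a)\in\mathbb R$ for each of them, and a belief $\mathcal P_x$ over $\mathcal U$.

> **Protocol.** Nature draws a model $u^*$ from the principal's prior $\mathcal P_0$. The principal commits to a messaging policy. In each round $t=1,2,\dots$:
> 1. Agent $t$ arrives with a private type $X_t$, drawn independently from $(p_x)$.
> 2. The principal sends him a message.
> 3. He chooses $A_t\in\mathcal K_{X_t}$ and gets utility $y_t+c_{X_t}(A_t)$, where the reward $y_t$ has mean $A_t\cdot u^*$.
> 4. The principal observes $A_t$ and $y_t$.

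The mean utility of arm $a$ for type $x$ is $\ell_{x,a}(u):=a\cdot u+c_x(a)$. The *$K$-armed* case is the one where $\mathcal K$ is the standard basis of $\mathbb R^K$. In that case we name arms by their indices.

**Bayesian setting.** Agent $t$ knows the primitives, the policy and the strategies of earlier agents. He observes only $t$, his type and his message, and maximizes expected utility under his own belief. Ties are broken by an arbitrary fixed measurable rule. This defines behavior recursively in $t$.

**Rewards.** Given the arm and the model, the reward is drawn independently. It is either Gaussian with known variance $\sigma^2>0$, or Bernoulli. In the Bernoulli case we require $0<a\cdot u<1$ for all $a\in\mathcal K$ and $u\in\mathcal U$. Let $\omega(u)$ be the smallest reward variance of any arm under model $u$, and put
$$
\mathsf R(T):=\begin{cases}\sqrt T\,\log^4T&\text{if }\inf_{\mathcal U}\omega>0,\\ T^{2/3}\log^3T&\text{otherwise.}\end{cases}
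$$

**Objectives.** We write $\mathbb E$ for expectation with $u^*\sim\mathcal P_0$, and $\mathbb E^x$ for expectation with $u^*\sim\mathcal P_x$. Welfare and Bayesian regret are
$$
W_t:=\mathbb E[\ell_{X_t,A_t}(u^*)],\qquad \mathrm{BR}(T):=\sum_{t\le T}\Big(\mathbb E\big[\max_{a\in\mathcal K_{X_t}}\ell_{X_t,a}(u^*)\big]-W_t\Big).
$$

**Assumption 1 (regular priors).** There is a log-concave probability density, positive exactly on $\mathcal U$, such that $\mathcal P_0$ and every $\mathcal P_x$ have densities within a constant factor of it.

Examples are Gaussians, truncated Gaussians, products of Beta distributions with parameters at least $1$, and all densities bounded above and below on a convex body.

Throughout, $T\ge2$. The letter $C$ denotes constants that may depend on the instance and the tie-breaking rule, but not on $t$ or $T$.

## 3. Unfiltered Posterior Sampling: Main Results and Corollaries

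**The algorithm.** In each round $t\ge1$, the principal computes her posterior $\nu_t$ from $\mathcal P_0$ and the past arms and rewards. She draws $\tilde u_t\sim\nu_t$ and sends $\tilde u_t$ as the message. This requires no knowledge of the agents' types, beliefs or strategies.

**Stable profiles.** A *profile* $B=(B_x)_{x\in\mathcal X}$ consists of nonempty sets $B_x\subseteq\mathcal K_x$. Given a profile, define
$$
F_x(u):=\max_{a\in B_x}\ell_{x,a}(u),\qquad W(B):=\sum_xp_x\,\mathbb E[F_x(u^*)],\qquad \bar B:=\bigcup_xB_x .
$$
Let $a_x(u)$ be the maximizer in $F_x(u)$, which is unique for almost every $u$. We require that each arm of $B_x$ is the unique maximizer for some $u\in\mathcal U$. Let $Y(u):=(a_x(u),F_x(u))_{x\in\mathcal X}$.

**Definition 1 (stability).** A profile is *stable* if, for all $x\in\mathcal X$ and $b\in\mathcal K_x$,
$$
\mathbb E^x\big[\ell_{x,b}(u^*)\mid Y(u^*)\big]\le F_x(u^*)\quad\text{almost surely.}
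$$
It is *strongly stable* if the same holds when conditioning on $(a\cdot u^*)_{a\in\bar B}$.

In words, an agent who is told each type's best arm in the profile, together with its value, never strictly wants to deviate. An arm can be left out only if even very bad news about the others would not tempt him to try it.

**Theorem 1 (General Guarantee).** *Suppose Assumption 1 holds and the principal runs unfiltered posterior sampling with no initial data. Then there is a stable profile $B$ such that, for all $T$,*
$$
\sum_{t\le T}\big|W_t-W(B)\big|\le C\,\mathsf R(T).
$$
*If $\mathcal U=\mathbb R^d$, then $B$ is strongly stable.*

Each corollary below follows by determining which profiles can be stable. Assumption 1 is in force throughout this section.

### 3.1 Private agent types

**Corollary 1 (private action sets and private beliefs).** *Consider the $K$-armed case with a bounded cube $\mathcal U=(\underline u,\overline u)^K$, zero bonuses and arbitrary sets $\mathcal K_x$. If $\mathcal P_0$ and all $\mathcal P_x$ have densities between two positive constants, then $\mathrm{BR}(T)\le C\,\mathsf R(T)$.*

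Regret is nonnegative conditionally on $u^*$. The bound therefore persists if nature draws $u^*$ from any other distribution with a bounded density on the cube.

**Remark.** For Bernoulli rewards and a uniform $\mathcal P_0$ on $(0,1)^K$, the message is one draw from $\mathrm{Beta}(1+\text{successes},\,1+\text{failures})$ for each arm. Here the principal can also obtain the rate $\sqrt T\log^4T$ by replacing each reward with a fair coin, with probability $1/2$, before recording it. This maps the instance affinely to one on $(1/4,3/4)^K$ and preserves the agents' preferences.

### 3.2 Informative recommendations

For the two standard families of priors, no other choice of messages guarantees more in the long run.

**Corollary 2 (optimality among all policies).** *Suppose $\mathcal P_x=\mathcal P_0$ for all $x$, and one of the following holds.*

1. *The instance is $K$-armed, $\mathcal U$ is a product of intervals, and $\mathcal P_0$ is a product measure.*
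2. *$\mathcal P_0$ is a nondegenerate Gaussian on $\mathbb R^d$.*

*Then for every messaging policy, even one that observes the types, there is a tie-breaking rule under which its welfare $W'_t$ satisfies*
$$
\sum_{t\le T}W'_t\le\sum_{t\le T}W_t+C\,\mathsf R(T),
$$
*with $C$ independent of that policy. In case 1, if the bonuses are zero and $\mathbb P[u_i^*<\mathbb Eu_j^*]>0$ for all $i\ne j$, then $\mathrm{BR}(T)\le C\,\mathsf R(T)$.*

Unfiltered posterior sampling attains this under every tie-breaking rule. The qualification about the competitor's ties is vacuous if it is strictly incentive-compatible. The last condition is the pairwise non-dominance condition under which Sellke and Slivkins (2023) explore all arms.

**Example (both less and more information fail).** Take one type, two Bernoulli arms, zero bonuses, and the common prior $\mathrm{Beta}(2,1)\otimes\mathrm{Beta}(1,2)$. The prior means are $2/3$ and $1/3$.

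1. *Reveal only the sample's best arm.* Suppose only arm 1 has been played so far. Then arm 2 has conditional mean $1/3$ under either message. Given the first coordinate $S$ of the sample, the message is "2" with probability $(1-S)^2$, which has mean $1/6$. Since $S$ and $u_1^*$ have the same law, the rearrangement inequality gives
$$\mathbb E[u_1^*(1-S)^2]\ge\mathbb E[u_1^*(1-u_1^*)^2]=1/15.$$
So arm 1 has conditional mean at least $2/5$ after message "2". After message "1" it has conditional mean at least $(2/3-1/6)/(5/6)=3/5$. By induction arm 2 is never played, and regret is linear.
2. *Reveal the whole history.* With ties broken toward arm 1, arm 2 is never played with probability at least $1/3$, the difference of the prior means (Slivkins 2023, Theorem 10). This event is independent of $u_2^*$, so regret is linear.
3. *Reveal the sample.* Regret is sublinear by Corollary 2.

### 3.3 Correlated Bayesian priors

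**Corollary 3 (correlated priors).** *Let $\mathcal U=\mathbb R^d$. Suppose the following holds for every subspace $M$ that is spanned by arms and does not contain all of $\mathcal K$: some type, if told only the projection of $u^*$ onto $M$, would with positive probability have no best response in $M$. Then $\mathrm{BR}(T)\le C\sqrt T\log^4T$.*

*In the $K$-armed case with all arms available and common prior $N(m,\Sigma)$, this condition holds for every $m$ and Lebesgue-almost every $\Sigma\succ0$.*

The condition resembles the explorability assumption of Mansour et al. (2020). They impose theirs along one ordering of the arms, whereas we need it for every subspace. For general correlated priors we do not claim optimality among all policies.

## 4. Limits of Unfiltered Posterior Sampling

Both results in this section use one type, two independent arms, zero bonuses, a common prior and Gaussian rewards.

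**Theorem 2 (the exponent $1/2$ is tight).** *Let $\tau\in(0,1)$, $\sigma=1$ and $\mathcal P_0=N(0,1)\otimes N(-1,\tau^2)$. Then unfiltered posterior sampling has $\mathrm{BR}(T)\ge T^{(1-\tau^2)/2-o(1)}$.*

Corollary 2 gives $\mathrm{BR}(T)=\tilde O(\sqrt T)$ on these instances. Since $\tau$ can be arbitrarily small, Theorem 1 fails with any exponent below $1/2$, even with instance-dependent constants.

**Theorem 3 (a gap in the support can stop exploration).** *Let $u_1^*$ be uniform on $[0,0.1]\cup[0.7,0.8]$ and let $u_2^*\sim\mathrm{Beta}(1,2)$. For small enough $\sigma$, unfiltered posterior sampling has $\mathrm{BR}(T)=\Omega(T)$.*

This prior satisfies pairwise non-dominance, so Assumption 1 cannot simply be dropped. Whether the constant in Corollary 1 can be made polynomial in $K$ remains open.

## Appendix A. Standard facts and notation

**Fact 1.** A log-concave probability density on $\mathbb R^d$ is bounded and has bounded one-dimensional marginal densities. A random vector $u$ with this density satisfies $(\mathbb E\|u\|^q)^{1/q}\le Cq$ for all $q\ge1$.

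**Fact 2 (Cheeger inequality; Kannan et al. 1995, Bobkov 1999).** Let $\mu$ be a finite measure whose density is log-concave and positive exactly on an open convex set $\Omega$. There is a constant $C_\mu$ such that every bounded, locally Lipschitz $f$ on $\Omega$ satisfies
$$
\min_{c\in\mathbb R}\int|f-c|\,d\mu\le C_\mu\int\|\nabla f\|\,d\mu .
$$
For globally Lipschitz $f$, one can take $C_\mu$ to be a universal multiple of the root second moment of the normalized measure. The stated form follows by exhausting $\Omega$ with compact convex sets.

**Notation.** Let $H_t$ be the principal's history before round $t$, and $H_\infty$ her entire history. Let $N_t(a)$ be the number of plays of $a$ before round $t$. We realize rewards by giving each arm a tape of entries, i.i.d. given $u^*$, which are read in order. We write $\mathbb P_s$ and $\mathbb E_s$ for the law of the process when $u^*=s$. For a function $g$ on $\mathcal U$, define
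$$
Q_tg(s):=\mathbb E_s\Big[\int g\,d\nu_t\Big].
$$

**Fact 3.** Given $H_t$, the vectors $\tilde u_t$ and $u^*$ are i.i.d. Hence $(\tilde u_t,H_t)$ and $(u^*,H_t)$ have the same law, and $\mathbb E[g(u^*)\mid\tilde u_t=s]=Q_tg(s)$.

## Appendix B. Proof of Theorem 1

Let $\rho_x:=d\mathcal P_x/d\mathcal P_0$. By Assumption 1, it takes values in $[1/\Lambda,\Lambda]$ for some $\Lambda$. By Fact 3, an agent of type $x$ who sees $s$ in round $t$ values arm $a$ at
$$
V_{t,x,a}(s):=\frac{Q_t(\rho_x\ell_{x,a})(s)}{Q_t\rho_x(s)} .
$$
Let $G_{t,x}(s):=\max_{a\in\mathcal K_x}V_{t,x,a}(s)$, and let $\phi_{t,x}(s)$ be the maximizer he chooses. Define
$$
r_{t,x}(s):=\mathbb E\big[(A_t\cdot(u^*-\tilde u_t))^2\mid\tilde u_t=s,\,X_t=x\big]^{1/2},
$$
$$
\beta_t:=\mathbb E\Big[\frac1{1+N_t(A_t)}\Big],\qquad \eta_t:=\sqrt t\,\log^3(t+1)\,\beta_t .
$$
Clearly $\beta_t\ge1/t$. Each arm contributes at most a harmonic sum to $\sum_{t\le T}\beta_t$, so this sum is at most $|\mathcal K|(1+\log T)$. Therefore
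$$
\sum_{t\le T}\eta_t\le C\sqrt T\log^4T,\qquad\text{and in particular}\qquad\liminf_t\eta_t=0. \tag{1}
$$

### B.1 Main proof

The proof uses Lemmas 1–3, which are stated and proved in §B.2.

**Step 1: the value function has a continuous limit, approached at rate $\eta_t$.** For square-integrable $g$, martingale convergence shows that $Q_tg\to Q_\infty g$ in $L^2(\mathcal P_0)$, where
$$
Q_\infty g(u^*):=\mathbb E\big[\,\mathbb E[g(u^*)\mid H_\infty]\ \big|\ u^*\big].
$$
Define $V_{\infty,x,a}$ and $G_{\infty,x}$ using $Q_\infty$. All denominators are at least $1/\Lambda$, so $G_{t,x}\to G_{\infty,x}$ in $L^1(\mathcal P_0)$.

Let $\mu$ be the measure whose density is $\sqrt\omega$ times the log-concave density of Assumption 1. The function $\omega$ is positive, bounded and concave on $\mathcal U$, so $\mu$ is finite and log-concave. Fix $x$, and apply Lemma 3 to $\mu$ and the functions $\ell_{x,a}$. Together with Lemmas 1 and 2, it gives a finite family $\mathfrak F_x$ of continuous functions, independent of $t$, such that
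$$
\min_{F\in\mathfrak F_x}\int|G_{t,x}-F|\,d\mu\le C\int(1+\|s\|)\big(r_{t,x}+\sqrt t\,r_{t,x}^2\big)\,d\mathcal P_0\le C\eta_t .
$$
By (1), $G_{\infty,x}$ agrees almost everywhere with some $F_x\in\mathfrak F_x$. Since the family is finite, $F_x$ is its closest member to $G_{t,x}$ for all large $t$. Enlarging $C$ to cover the remaining rounds, we get $\int|G_{t,x}-F_x|\,d\mu\le C\eta_t$ for all $t$.

If $\inf\omega>0$, the same bound holds with $\mathcal P_0$ in place of $\mu$. Otherwise the rewards are Bernoulli. Then $|G_{t,x}-F_x|\le C$, and $\mathcal P_0(\omega<\kappa)\le C\kappa$ by Fact 1. Splitting the integral at $\omega=\kappa$, with $\kappa=\eta_t^{2/3}$, gives
$$
\int|G_{t,x}-F_x|\,d\mathcal P_0\le C(\eta_t/\sqrt\kappa+\kappa)\le C\eta_t^{2/3}.
$$
Put $\bar\eta_t:=\eta_t$ in the first case and $\bar\eta_t:=\eta_t+\eta_t^{2/3}$ in the second. By Lemmas 1 and 2,
$$
\int\big|\ell_{x,\phi_{t,x}(s)}(s)-F_x(s)\big|\,d\mathcal P_0(s)\le C\bar\eta_t . \tag{2}
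$$
Now $W_t=\mathbb E[\ell_{X_t,A_t}(\tilde u_t)]+\mathbb E[A_t\cdot(u^*-\tilde u_t)]$. The last term is at most $C\eta_t$ in absolute value by Lemma 2, and $\tilde u_t\sim\mathcal P_0$. So (1), (2) and Hölder's inequality give
$$
\sum_{t\le T}\Big|W_t-\sum_xp_x\,\mathbb E[F_x(u^*)]\Big|\le C\sum_{t\le T}\bar\eta_t\le C\,\mathsf R(T).
$$
It remains to show that the functions $F_x$ come from a stable profile.

**Step 2: the limiting choices are played infinitely often.** By (1), (2) and continuity, $F_x(s)\in\{\ell_{x,a}(s):a\in\mathcal K_x\}$ for every $s$. The hyperplanes $\{\ell_{x,a}=\ell_{x,b}\}$, for $a\ne b$, cut $\mathcal U$ into finitely many open convex cells. By continuity, $F_x$ equals a single $\ell_{x,a}$ on each cell. Denote this arm by $a_x(s)$, so that $\nabla F_x=a_x$ on the cells.

Take a subsequence along which $\eta_t\to0$. Along it, (2) gives $\mathcal P_0(\phi_{t,x}\ne a_x)\to0$. Also, by Fact 3,
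$$
\mathbb E\Big[\frac1{1+N_t(\phi_{t,x}(u^*))}\Big]\le\frac{\beta_t}{p_x}\to0 .
$$
Hence $a_x(u^*)$ is almost surely played infinitely often. Let $L$ be the span of the arms played infinitely often. We have shown that
$$
\mathbb P_s\big(a_x(s)\in L\big)=1\quad\text{for almost every }s. \tag{3}
$$
By the law of large numbers, the projection of $u^*$ onto $L$ is $H_\infty$-measurable. On the event $\{a\in L\}$, we can therefore pull $\ell_{x,a}(u^*)$ out of the inner expectation in $Q_\infty(\rho_x\ell_{x,a})$. This gives
$$
V_{\infty,x,a}(s)=\ell_{x,a}(s)\quad\text{for almost every $s$ with }\mathbb P_s(a\in L)=1. \tag{4}
$$

**Step 3: $F_x$ is constant in the unexplored directions.** Let $M$ be one of the finitely many subspaces spanned by arms. Call the sets $(s+M^\perp)\cap\mathcal U$ its *fibers*, and let $Z_M:=\{s:\mathbb P_s(L=M)>0\}$.

We first show that $Z_M$ is a union of fibers. Since $\mathcal K$ is finite, $\{L=M\}$ is the union over $n$ of the events
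$$
E_n:=\{L=M,\text{ and }A_t\in M\text{ for all }t\ge n\}.
$$
Let $s,s'$ lie in one fiber. Every arm in $M$ has the same reward law under both, so $\mathbb P_s(E_n\mid H_n)=\mathbb P_{s'}(E_n\mid H_n)$. The laws of $H_n$ under $s$ and $s'$ are mutually absolutely continuous. Thus $\mathbb P_s(E_n)>0$ if and only if $\mathbb P_{s'}(E_n)>0$, as required.

By (3), $\nabla F_x\in M$ almost everywhere on $Z_M$. The function $F_x$ is Lipschitz and the fibers are convex, so Fubini's theorem gives
$$
F_x\text{ is constant on }(s+M^\perp)\cap\mathcal U,\quad\text{for almost every }s\in Z_M. \tag{5}
$$

**Step 4: $F_x$ is convex.** Let $z\in\mathcal U$ lie on exactly one of the distinct hyperplanes of Step 2. This hyperplane cuts a small ball around $z$ into two halves. By continuity, on this ball $F_x$ is either affine, or the maximum of two functions $\ell_{x,a},\ell_{x,b}$ with $a\ne b$, or their minimum. We rule out the minimum.

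Suppose it occurs. Consider any $M$ with $b-a\notin M$, and pick $v\in M^\perp$ with $(b-a)\cdot v\ne0$. For all $s$ close enough to $z$, the line $s+\mathbb Rv$ meets both open half-balls. Along this line $F_x$ has slope $a\cdot v$ in one half and slope $b\cdot v$ in the other, so it is not constant. By (5), $Z_M$ has measure zero near $z$.

There are finitely many such $M$. Hence $\mathbb P_s(b-a\in L)=1$ for almost every $s$ near $z$. Since $a_x(s)\in\{a,b\}$, (3) then puts both $a$ and $b$ in $L$. By (4),
$$
F_x=G_{\infty,x}\ge\max(\ell_{x,a},\ell_{x,b})\quad\text{almost everywhere near }z,
$$
which is a contradiction.

For almost every pair of points in $\mathcal U$, the segment between them meets the hyperplanes in finitely many points, all of the kind just considered. So $F_x$ is convex on such segments, and by continuity on all of $\mathcal U$. Let $B_x$ be the set of values that $a_x$ takes on the cells. A convex function dominates every affine function with which it agrees on an open set. Therefore $F_x=\max_{a\in B_x}\ell_{x,a}$. Thus $B=(B_x)$ is a profile, and $F_x$ and $a_x$ are as in §3.

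**Step 5: stability.** On the event $\{L=M\}$, (5) shows that $F_x(u^*)$ is almost surely determined by the projection of $u^*$ onto $M$. The same holds for $a_x(u^*)$, which by (3) is the unique arm $a\in M\cap\mathcal K_x$ with $\ell_{x,a}(u^*)=F_x(u^*)$. Hence $Y(u^*)$ is $H_\infty$-measurable up to null sets.

If $h(u^*)$ is square-integrable and $H_\infty$-measurable, the definition of $Q_\infty$ gives $\int h\,Q_\infty g\,d\mathcal P_0=\int hg\,d\mathcal P_0$. For $b\in\mathcal K_x$, the inequality $V_{\infty,x,b}\le F_x$ reads
$$
Q_\infty(\rho_x\ell_{x,b})\le F_x\,Q_\infty\rho_x .
$$
Multiply by $\psi(Y)$, for any bounded measurable $\psi\ge0$, and integrate. Taking $h=\psi(Y)$ on the left and $h=\psi(Y)F_x$ on the right yields
$$
\int\psi(Y)\,\ell_{x,b}\,d\mathcal P_x\le\int\psi(Y)\,F_x\,d\mathcal P_x .
$$
This is stability.

Finally, let $\mathcal U=\mathbb R^d$ and $a\in B_x$. By (5), the affine function $\ell_{x,a}\le F_x$ is almost surely bounded above on the entire affine space $u^*+L^\perp$. This forces $a\in L$. So $(a\cdot u^*)_{a\in\bar B}$ is $H_\infty$-measurable, and it determines every $F_x(u^*)$. Repeating the previous argument with this vector in place of $Y$ gives strong stability. ∎

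### B.2 Auxiliary results used in the main proof

**Lemma 1 (Cramér–Rao bound for the value function).** *The function $G_{t,x}$ is locally Lipschitz. For almost every $s$,*
$$
\big|G_{t,x}(s)-\ell_{x,\phi_{t,x}(s)}(s)\big|\le C\,r_{t,x}(s),\qquad \sqrt{\omega(s)}\,\|\nabla G_{t,x}(s)\|\le C\sqrt t\,r_{t,x}(s).
$$

**Lemma 2 (the chosen arm is well estimated).** *For all $t$ and $x$,*
$$
\int(1+\|s\|)\big(r_{t,x}+\sqrt t\,r_{t,x}^2\big)\,d\mathcal P_0\le C\eta_t .
$$

In the next two lemmas, $\mu$ is a finite measure whose density is log-concave and positive exactly on $\mathcal U$.

**Lemma 3 (rigidity).** *Fix finitely many affine functions $\ell_a$. There are a constant $C$ and a finite family $\mathfrak F$ of continuous functions, each lying between $\min_a\ell_a$ and $\max_a\ell_a$, with the following property. For every locally Lipschitz $G$ on $\mathcal U$, writing $D:=\min_a|G-\ell_a|$,*
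$$
\min_{F\in\mathfrak F}\int|G-F|\,d\mu\le C\int(1+\|s\|)\,D\,(1+\|\nabla G\|)\,d\mu .
$$

**Lemma 4 (weighted Poincaré inequality).** *Let $\delta$ be concave and Lipschitz, and suppose $\Omega:=\{s\in\mathcal U:\delta(s)>0\}$ is nonempty. There is a constant $C$ such that every bounded, locally Lipschitz $f$ on $\Omega$ satisfies, for some $c\in\mathbb R$,*
$$
\int_\Omega\delta\,|f-c|\,d\mu\le C\int_\Omega(1+\|s\|)\,\delta^2\,\|\nabla f\|\,d\mu .
$$

#### B.2.1 Proof of Lemma 1

Let $g$ have at most linear growth, and write $\hat g:=\int g\,d\nu_t$. This is a fixed function of $H_t$. Given the history, the law of the next message and arm does not depend on the true model. So the likelihood ratio of $H_t$ under models $s$ and $s_0$ is the product of the $t-1$ reward likelihood ratios.

We may differentiate $Q_tg(s)=\mathbb E_s[\hat g]$ under the expectation. For Bernoulli rewards it is a polynomial in $s$. For Gaussian rewards, Jensen's inequality gives $\mathbb E[\hat g^4]<\infty$, so $\mathbb E_{s_0}[\hat g^4]<\infty$ for some $s_0$. Locally uniformly in $s$, the likelihood ratio and its gradient are bounded by $C_t\exp(C_t\sum_{i<t}|y_i|)$ for some $C_t$, and this has all moments under $\mathbb P_{s_0}$. In both cases $Q_tg$ is continuously differentiable, with
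$$
\nabla Q_tg(s)=\mathbb E_s\Big[\hat g\,\sum_{i<t}\frac{A_i\,(y_i-A_i\cdot s)}{\operatorname{Var}_s(y_i\mid A_i)}\Big].
$$
The summands are martingale differences, each with second moment at most $C/\omega(s)$. The Cauchy–Schwarz and Jensen inequalities give
$$
\omega(s)\,\|\nabla Q_tg(s)\|^2\le Ct\,Q_t(g^2)(s). \tag{6}
$$

Drop the indices $t$ and $x$. Each $V_a$ is continuously differentiable, so $G$ is locally Lipschitz. Fix a point $s$ at which $G$ is differentiable, and let $a=\phi(s)$. Then
$$
|G(s)-\ell_a(s)|=\frac{\big|Q\big(\rho\,(\ell_a-\ell_a(s))\big)(s)\big|}{Q\rho(s)}\le\Lambda^2r(s).
$$
Since $G-V_a$ is minimized at $s$, we have $\nabla G(s)=\nabla V_a(s)$. By the quotient rule this equals $\nabla Qg(s)/Q\rho(s)$, where $g(u):=\rho(u)(\ell_a(u)-G(s))$ and $G(s)$ is held fixed. Finally, $Q(g^2)(s)\le\Lambda^2(1+\Lambda^2)^2r(s)^2$, and (6) gives the second claim. ∎

#### B.2.2 Proof of Lemma 2

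Let $\bar y_a$ be the total reward of arm $a$ before round $t$, divided by $1+N_t(a)$. Put $\Xi_a(u):=\sqrt{1+N_t(a)}\,|a\cdot u-\bar y_a|$. If $\xi_{a,1},\xi_{a,2},\dots$ are the centered tape entries, then
$$
\Xi_a(u^*)\le|a\cdot u^*|+\max_{n<t}\frac{|\xi_{a,1}+\dots+\xi_{a,n}|}{\sqrt{1+n}} .
$$
Let $q:=2+\log t$. Each of the $t$ terms in the maximum is sub-Gaussian with a constant variance proxy, so the maximum has $L^{3q}$ norm at most $Ct^{1/(3q)}\sqrt q$. With Fact 1 this gives $\|\Xi_a(u^*)\|_{3q}\le Cq$. By Fact 3, $\Xi_a(\tilde u_t)$ has the same law. Hölder's inequality now shows that
$$
Z:=2(1+\|\tilde u_t\|)\sum_a\big(\Xi_a(u^*)^2+\Xi_a(\tilde u_t)^2\big)
$$
satisfies $\|Z\|_q\le Cq^3$. Applying Hölder's inequality again,
$$
\sum_xp_x\int(1+\|s\|)\,r_{t,x}^2\,d\mathcal P_0\le\mathbb E\Big[\frac Z{1+N_t(A_t)}\Big]\le\|Z\|_q\,\beta_t^{1-1/q}\le Cq^3\beta_t .
$$
The last step uses $\beta_t^{-1/q}\le t^{1/q}\le e$. This bounds the term $\sqrt t\,r^2$. For the term $r$, use $r\le t^{-1/2}+\sqrt t\,r^2$ and $t^{-1/2}\le\sqrt t\,\beta_t$. ∎

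#### B.2.3 Proof of Lemma 3

For each nonempty proper subset $J$ of the indices, let
$$
m_J:=\min_{a\in J}\ell_a,\qquad\delta_J:=m_J-\max_{a\notin J}\ell_a,\qquad\Omega_J:=\{s\in\mathcal U:\delta_J(s)>0\}.
$$
Each $\delta_J$ is concave and Lipschitz. We keep only those $J$ for which $\Omega_J$ is nonempty. At any point $s$, the intervals $(m_J-\delta_J,\,m_J)$ with $s\in\Omega_J$ are exactly the gaps between consecutive distinct values $\ell_a(s)$. Define
$$
\mathfrak F:=\Big\{\max_a\ell_a-\sum_Jc_J\,(\delta_J)_+\ :\ c_J\in\{0,1\}\Big\}.
$$

Let $\chi(z):=\min\{1,(3z-1)_+\}$. On $\Omega_J$, set $z_J:=(m_J-G)/\delta_J$ and $f_J:=\chi(z_J)$. So $f_J$ is $0$ when $G$ is above the gap and $1$ when $G$ is below it. We claim that
$$
\Big|G-\Big(\max_a\ell_a-\sum_J\mathbf 1_{\Omega_J}\,\delta_Jf_J\Big)\Big|\le D . \tag{7}
$$
If $G$ lies in no gap, the expression in parentheses is the value $\ell_a$ nearest to $G$. If $G$ lies in gap $J$, the left side equals $\delta_J|\chi(z_J)-z_J|$, which is at most $\delta_J\min(z_J,1-z_J)=D$. This proves (7).

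Where $z_J\notin[1/3,2/3]$, the function $f_J$ is locally constant with value $0$ or $1$. Where $z_J\in[1/3,2/3]$, we have $D\ge\delta_J/3$ and, almost everywhere, $\|\nabla f_J\|\le C(1+\|\nabla G\|)/\delta_J$. Thus, almost everywhere on $\Omega_J$,
$$
\delta_J^2\,\|\nabla f_J\|\le CD\,(1+\|\nabla G\|),\qquad\delta_J\operatorname{dist}(f_J,\{0,1\})\le2D . \tag{8}
$$
Let $c$ be the constant that Lemma 4 provides for $f_J$, and let $c_J\in\{0,1\}$ be nearest to $c$. Pointwise,
$$
|f_J-c_J|\le2|f_J-c|+\operatorname{dist}(f_J,\{0,1\}).
$$
By Lemma 4 and (8),
$$
\int_{\Omega_J}\delta_J\,|f_J-c_J|\,d\mu\le C\int(1+\|s\|)\,D\,(1+\|\nabla G\|)\,d\mu .
$$
Sum over $J$ and use (7). ∎

#### B.2.4 Proof of Lemma 4

The measure $\delta^2\mu$ on $\Omega$ is finite and log-concave. By Fact 2, there is a constant $c$ such that $g:=f-c$ satisfies
$$
\int_\Omega\delta^2|g|\,d\mu\le C\int_\Omega\delta^2\|\nabla g\|\,d\mu . \tag{9}
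$$
We must lower the power of $\delta$ on the left. Fix $z\in\Omega$ and put $\delta_0:=\delta(z)$. For $s\in\Omega$ and $\lambda\in[0,1/2]$, let $s_\lambda:=(1-\lambda)s+\lambda z$. Write $\pi$ for the density of $\mu$, which is bounded by Fact 1. Log-concavity of $\pi$ and concavity of $\delta$ give
$$
\pi(s)\le\frac{\sup\pi}{\pi(z)}\,\pi(s_\lambda),\qquad\delta(s_\lambda)\ge\tfrac12\delta(s)+\lambda\delta_0 .
$$
Also $\|s-z\|\le2\|s_\lambda-z\|$, and the map $s\mapsto s_\lambda$ has Jacobian at least $2^{-d}$. For almost every $s$,
$$
|g(s)|\le|g(s_{1/2})|+\|s-z\|\int_0^{1/2}\|\nabla g(s_\lambda)\|\,d\lambda .
$$
Multiply by $\delta(s)\pi(s)$, integrate over $\Omega$, and change variables from $s$ to $s_\lambda$. The result is
$$
\int_\Omega\delta|g|\,d\mu\le C\int_\Omega\mathbf 1\{\delta\ge\delta_0/2\}\,\delta|g|\,d\mu+C\int_\Omega\|s-z\|\,\delta\,\|\nabla g\|\Big(\int_0^{1/2}\mathbf 1\{\lambda\delta_0\le\delta\}\,d\lambda\Big)d\mu .
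$$
In the first term $\delta\le2\delta^2/\delta_0$, so (9) applies. In the second term the inner integral is at most $\delta/\delta_0$. ∎

## Appendix C. Proof of Theorem 2

Fix $\varepsilon\in(0,1/4)$ and let $T$ be large. Put $q(z):=e^{-z^2/(2\tau^2)}$ and $h:=\tau\sqrt{(1+2\varepsilon)\log T}$, so that $q(h)=T^{-1/2-\varepsilon}$. We show that arm 2 usually stays unplayed when $u_1^*$ exceeds $h$ by a constant.

**Basic estimates.** Let $f_t(v)$ be the probability that arm 2 is played before round $t$, given $u_1^*=v$. It does not depend on $u_2^*$. Let $\zeta\sim N(-1,\tau^2)$ and $k_t(v):=\mathbb P[\phi_t(v,\zeta)=2]$. The first agent picks arm 1, so $k_1=0$.

Let $S_t$ be a posterior draw for arm 1 based on its first $t-1$ tape entries. Given $u_1^*=v$, it is Gaussian with mean $v(1-1/t)$ and variance at most $\min(1,2/t)$. Until arm 2 is played, the message consists of $S_t$ and an independent copy of $\zeta$. Hence
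$$
f_{t+1}(v)-f_t(v)\le\mathbb E[k_t(S_t)\mid u_1^*=v]. \tag{10}
$$

The agent's value $V_{t,i}(s)$ is the $\mathbb P_s$-expectation of the principal's posterior mean for arm $i$. For standard Gaussian $\xi_j$, let $C_0:=\mathbb E\sup_n|\xi_1+\dots+\xi_n|/(n+1)$. This is finite by Doob's inequality on dyadic blocks. The formula for a Gaussian posterior mean gives
$$
V_{t,1}(s)\ge s_1\,\mathbb E_s\Big[\frac{N_t(1)}{N_t(1)+1}\Big]-C_0,\qquad V_{t,2}(s)\le f_t(s_1)\,(s_2+1)_++C_0 . \tag{11}
$$
If the model is $(v,\zeta)$, the principal's posterior mean for arm 2 is $\mathbb E[\zeta\mid H_t]$, by independence of the arms. So $V_{t,2}(v,\zeta)=\mathbb E[\,\mathbb E[\zeta\mid H_t]\mid\zeta\,]$. The Markov and Jensen inequalities give, for $z>0$,
$$
\mathbb P[V_{t,2}(v,\zeta)\ge z]\le\mathbb E(\zeta+1-z)_+\le q(z). \tag{12}
$$

**Early rounds.** For $t\ge2$ we have $N_t(1)\ge1$. So (11) and (12) give $k_t\le q(h/8-C_0)$ on $[h/4,\infty)$. If $v\ge h$, then $S_t<h/4$ with probability at most $e^{-h^2/32}$. Thus each increment in (10) is at most $T^{-c}$, for some $c>0$. With $n:=\lceil\log^3T\rceil$, it follows that $f_n\le1/n$ on $[h,\infty)$.

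Set $h_0:=h+C_0+1$. For $t\ge n$ and $s_1\ge h_0$, (11) now gives $V_{t,1}(s)\ge s_1(1-2/n)-C_0\ge h$. Therefore, for $t\ge n$ and $v\ge h_0$,
$$
k_t(v)\le q(h),\qquad\text{and}\qquad k_t(v)\le T^{-4}\ \text{ if }f_t(v)\le1/4 . \tag{13}
$$
The first bound is (12). For the second, (11) shows that choosing arm 2 requires $\zeta+1\ge4(h-C_0)\ge3h$, which has probability at most $q(3h)\le T^{-4}$.

**Later rounds.** Let $m:=\lceil T^{(1+\varepsilon)/2}\rceil$. For $0\le j\le\lceil T/m\rceil$, define
$$
t_j:=n+jm,\qquad\gamma_j:=10\sqrt{(\log T)/t_j},\qquad v_0:=h_0+\gamma_0,\qquad v_{j+1}:=v_j+\gamma_j .
$$
Then $\sum_j\gamma_j=O\big(1/\log T+\sqrt{T\log T}/m\big)=o(1)$, so every $v_j$ is at most $h_0+1$. If $w\in[h_0,h_0+1]$, $t\ge t_j$ and $v\ge w+\gamma_j$, the mean of $S_t$ is at least $w+\gamma_j/2$. The Gaussian tail bound then gives
$$
\mathbb P[S_t<w\mid u_1^*=v]\le T^{-4}. \tag{14}
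$$

We prove by induction that $f_{t_j}\le1/n+2t_jT^{-4}$ on $[v_j,\infty)$. The case $j=0$ was shown above. Assume the claim for $j$, and consider the rounds $t_j\le t<t_{j+1}$.

On $[v_j,\infty)$, each increment of $f_t$ is at most $q(h)+T^{-4}$, by (10), (13), and (14) with $w=h_0$. Since $m\,q(h)\to0$, we have $f_t\le1/4$ on $[v_j,\infty)$ throughout these rounds. By (13), $k_t\le T^{-4}$ there. Now apply (10) and (14) with $w=v_j$. On $[v_{j+1},\infty)$, each increment is then at most $2T^{-4}$, which completes the induction.

In particular, $f_{T+1}\le1/2$ on $[h_0+1,\infty)$. Therefore
$$
\mathrm{BR}(T)\ge\frac T2\,\mathbb P[h_0+1\le u_1^*\le h_0+2]\;\mathbb P[u_2^*\ge h_0+3]=T^{\,1-(1+\tau^2)(1/2+\varepsilon)-o(1)} .
$$
Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## Appendix D. Proof of Theorem 3

Let $I:=[0.7,0.8]$, and define $f_t$ as in Appendix C. Let $\pi_n$ be the posterior probability of $\{u_1^*\le0.1\}$ given the first $n$ tape entries of arm 1.

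Suppose $u_1^*\in I$. The average of these entries is at least $0.5$, except with probability at most $e^{-0.02n/\sigma^2}$. When it is, the likelihood ratio of any point of $[0,0.1]$ to any point of $I$ is at most $e^{-0.03n/\sigma^2}$. So for small $\sigma$,
$$
\sum_{n\ge1}\mathbb E[\pi_n\mid u_1^*=v]\le0.1\qquad\text{for all }v\in I. \tag{15}
$$
The first agent picks arm 1, since $0.4>1/3$. For $t\ge2$ and $s_1\in I$, (15) then gives $V_{t,1}(s)\ge0.7\cdot0.9$. On the other hand, $V_{t,2}(s)\le1/3+f_t(s_1)$.

Assume inductively that $f_t\le0.1$ on $I$. Then in rounds $2,\dots,t$, every agent whose message has its first coordinate in $I$ picks arm 1. A first play of arm 2 by round $t$ therefore requires a first coordinate in $[0,0.1]$. By (15) and a union bound, $f_{t+1}\le0.1$ on $I$.

Thus, given $u_1^*\in I$ and $u_2^*\ge0.9$, arm 2 is never played with probability at least $0.9$. Regret is linear. ∎

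## Appendix E. Proofs of corollaries

Let $B$ be the profile given by Theorem 1. To prove $\mathrm{BR}(T)\le C\,\mathsf R(T)$, it suffices to show that $\ell_{x,b}\le F_x$ on $\mathcal U$ for all $x$ and all $b\in\mathcal K_x$.

**Lemma 5.** *Consider the $K$-armed case with $\mathcal U$ a product of intervals. If $b\in\bar B\cap\mathcal K_x$, then $\ell_{x,b}\le F_x$ on $\mathcal U$.*

*Proof.* Suppose $\ell_{x,b}(u')>F_x(u')$ for some $u'$, so that $b\notin B_x$. Choose $x'$ and $u''$ such that $b$ is the unique maximizer in $F_{x'}(u'')$. Define $u\in\mathcal U$ by $u_b=\max(u'_b,u''_b)$ and $u_i=\min(u'_i,u''_i)$ for $i\ne b$. In a neighborhood of $u$, both $\ell_{x,b}>F_x$ and $a_{x'}=b$ hold.

However, the event $\{a_{x'}(u^*)=b\}$ is determined by $Y(u^*)$, and on this event $Y(u^*)$ determines $u_b^*$. So stability gives $\ell_{x,b}\le F_x$ almost surely on this event, a contradiction. ∎

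### E.1 Proof of Corollary 1

By Lemma 5, it suffices to show that $\mathcal K_x\subseteq\bar B$ for every $x$. Suppose $b\in\mathcal K_x\setminus\bar B$. Then $Y$ does not depend on coordinate $b$. Under $\mathcal P_x$, the conditional density of $u_b^*$ given the other coordinates is bounded below. Hence $\mathbb E^x[u_b^*\mid Y(u^*)]\ge\underline u+c$ for some $c>0$. But $F_x(u^*)<\underline u+c$ with positive probability, which contradicts stability. ∎

### E.2 Proof of Corollary 2

Let $\Pi$ be the orthogonal projection onto the span of $\bar B$, and let $\hat u:=\mathbb E[u^*\mid\Pi u^*]$. Let $\mathcal S$ be the closed convex hull of the support of $\hat u$. Extend $F_x$ to $\mathbb R^d$ by its defining formula. We claim that
$$
\ell_{x,b}\le F_x\ \text{ on }\mathcal S,\qquad\text{for all }x\text{ and }b\in\mathcal K_x. \tag{16}
$$

In case 1, every $s\in\mathcal S$ lies in the closure of $\mathcal U$, so Lemma 5 gives (16) for $b\in\bar B$. For $b\notin\bar B$ we have $s_b=\mathbb Eu_b^*$ on $\mathcal S$. Stability and independence give
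$$
\mathbb Eu_b^*+c_x(b)\le\inf_{\mathcal U}F_x, \tag{17}
$$
and (16) follows.

In case 2, $\hat u$ is Gaussian, so its support is an affine subspace and equals $\mathcal S$. Strong stability gives $\ell_{x,b}(\hat u)\le F_x(u^*)=F_x(\hat u)$ almost surely. Then (16) follows by continuity.

Now fix any messaging policy, and let type $x$ break ties in favor of $B_x$. Suppose that only arms in $\bar B$ are played before round $t$, almost surely. Then agent $t$'s type and message are conditionally independent of $u^*$ given $\Pi u^*$. His posterior mean of $u^*$ is therefore a conditional expectation of $\hat u$, so it lies in $\mathcal S$. By (16), he chooses an arm in $B_{X_t}$. By induction this happens in every round, so $W'_t\le W(B)$ for all $t$. Theorem 1 gives the stated bound.

Finally, consider case 1 with zero bonuses. Then $\inf_{\mathcal U}F_x=\max_{i\in B_x}\operatorname{ess\,inf}u_i^*$, so (17) contradicts pairwise non-dominance. Under that condition $\mathcal K_x\subseteq\bar B$ for all $x$, and Lemma 5 gives the regret bound. ∎

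### E.3 Proof of Corollary 3

Since $\mathcal U=\mathbb R^d$, the rewards are Gaussian and $B$ is strongly stable. Let $M$ be the span of $\bar B$. Strong stability says that, for every type $x$, the arm $a_x(u^*)\in M$ is almost surely a best response given the projection of $u^*$ onto $M$. By hypothesis, $M$ must then contain all arms. So this projection determines every $\ell_{x,b}(u^*)$, and strong stability gives $\ell_{x,b}\le F_x$.

For the Gaussian claim, the subspace $M=\{0\}$ contains no arm and satisfies the condition trivially. Let $J$ be a nonempty proper set of arms and let $b\notin J$. Then
$$
\mathbb E[u_b^*\mid u_J^*]=m_b+w\cdot(u_J^*-m_J),\qquad w:=\Sigma_{JJ}^{-1}\Sigma_{Jb}.
$$
Suppose $\sum_iw_i\ne1$. Take $u_J^*$ near $\lambda(1,\dots,1)$, with $|\lambda|$ large and of the same sign as $\sum_iw_i-1$. On this open set, arm $b$ is strictly better than every arm in $J$, as required. After clearing denominators, each equation $\sum_iw_i=1$ is a polynomial condition on $\Sigma$ that fails at the identity matrix. These finitely many conditions exclude only a null set. ∎
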